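\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\loss}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}

\title{\Large\bfseries Tight Generalization Bounds for AdaBoost\\ with a Greedy Weak Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The worst-case generalization error of AdaBoost is $\Theta\big(\frac{d\ln(n\gamma^2/d)}{n\gamma^2}\big)$, for advantage $\gamma$, VC-dimension $d$ and sample size $n$. The known lower bound uses a weak learner that deliberately errs on unseen points. We study the greedy weak learner, which returns a hypothesis of smallest weighted error, for $n$ between polynomial in $d/\gamma$ and doubly exponential in $d$. Over general VC-classes we show that the rate is unchanged. For decision stumps on $p$ binary features, with coefficients stored in finite precision, we show that the rate is $\Theta\big(\frac{\ln(p)\ln\min\{n,p\}}{n\gamma^2}\big)$, so the logarithm stops growing at $n=p$. The upper bound comes from a new margin bound for voting classifiers. In it, the sample size inside the logarithm is replaced by the number of bits that two parties, each holding half of the sample, exchange in order to run the algorithm.
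\end{abstract}

\section{Introduction}

A weak learner with advantage $\gamma$ takes a weighted sample and returns a hypothesis from a class $\cH$ with weighted error at most $1/2-\gamma$. AdaBoost~\cite{FS97} calls such a learner on a sequence of reweightings of its training sample and outputs a weighted vote of the answers. H{\o}gsgaard~\cite{Hog26} recently showed that if $\cH$ has VC-dimension $d$, then after $T\ge\ln(n)/\gamma^2$ rounds on $n$ examples the vote has error
\begin{equation}\label{eq:known}
O\left(\frac{d\ln(n\gamma^2/d)}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right)
\end{equation}
with probability $1-\delta$. This matches a lower bound of H{\o}gsgaard, Larsen and Ritzert~\cite{HLR23}, and it exceeds the optimal rate for boosting~\cite{LR22} by the logarithmic factor in the first term.

The weak learner in that lower bound is adversarial. It lists the points of the domain that are missing from the sample, and it looks for hypotheses that have advantage $\gamma$ and are wrong on many of those points. The standard weak learner simply returns a hypothesis of smallest weighted error. We call this learner \emph{greedy}, and we call the resulting algorithm \emph{greedy AdaBoost} (Algorithm~\ref{alg}). Is \eqref{eq:known} still tight for greedy AdaBoost?

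The answer has two parts. We state them here for $T=\lceil\ln(n)/\gamma^2\rceil$, small $\gamma$ and constant $\delta$, with $c,C$ denoting universal constants. The first part is that greediness does not improve the worst case over VC-classes (Theorem~\ref{thm:lower}).
\begin{quote}
If $d\ge C\ln(1/\gamma)$ and $(d/\gamma)^C\le n\le\exp(\exp(cd))$, then there are a class of VC-dimension at most $d$ and a distribution on which greedy AdaBoost has error $\Omega(d\ln(n)/(n\gamma^2))$, however it breaks ties.
\end{quote}
The second part is that greediness does help once the sample is much larger than the class (Theorem~\ref{thm:upper} and Corollary~\ref{cor:stumps}).
\begin{quote}
Let $\cH$ be the decision stumps on $p\ge\gamma^{-C}$ binary features, and let $(\ln(p)/\gamma)^C\le n\le\exp(p^c)$. If each coefficient is stored with between $\log_2p$ and $p$ bits, then the worst-case error of greedy AdaBoost is
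\[
\Theta\left(\frac{\ln(p)\,\ln\min\{n,p\}}{n\gamma^2}\right).
\]
\end{quote}
The class in \cite{HLR23} has $2^{O(d)}$ members, which can be viewed as binary features. An adversarial weak learner over the same stumps therefore forces error $\Omega(\ln(p)\ln(n)/(n\gamma^2))$ throughout this range. At the top of the range the two rates differ by a factor $p^{\Omega(1)}$.

Our upper bound uses only that greedy AdaBoost produces large margins and can be run with little communication between the two halves of the sample. For a finite class $\cH$, we show that any voting classifier with margin $\gamma$ that is computed with $M$ bits of such communication has error
\[
O\left(\frac{\ln|\cH|\,\ln M}{n\gamma^2}+\frac{\ln(1/\delta)}n\right)
\]
(Theorem~\ref{thm:comm}). In particular, a margin-based booster over a finite class can lose the full factor $\ln n$ only if running it takes $n^{\Omega(1)}$ bits of communication.

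Finite precision is used in the upper bound, where the number of bits enters only through its logarithm. We do not know whether that bound holds in exact real arithmetic. The lower bounds hold in both models.

\begin{algorithm}[H]
\caption{Greedy AdaBoost with precision $b\in\mathbb N\cup\{\infty\}$}\label{alg}
\begin{algorithmic}[1]
\Statex Input: $(x_1,y_1),\ldots,(x_n,y_n)$. Let $D_1$ be uniform on $\{1,\ldots,n\}$.
\For{$t=1,\ldots,T$}
\State Choose $h_t\in\cH$ minimizing $\epsilon_t=\sum_iD_t(i)\mathbf I\{h_t(x_i)\ne y_i\}$.
\State Set $\beta_t=\epsilon_t/(1-\epsilon_t)$. If $b<\infty$, round $\beta_t$ up to a positive multiple of $2^{-b}$.
\State Set $\alpha_t=\frac12\ln(1/\beta_t)$ and $D_{t+1}(i)=D_t(i)e^{-\alpha_ty_ih_t(x_i)}/Z_t$, where $Z_t$ normalizes.
\EndFor
\State Return $H=\sign(\sum_t\alpha_th_t)$.
\end{algorithmic}
\end{algorithm}

\section{Related Work}

Margin bounds for voting classifiers originate in \cite{SFBL98}. Tight bounds are known for finite classes~\cite{GKLMN19,LS25} and, at zero empirical margin loss, for VC-classes~\cite{Hog26}. These hold uniformly over all large-margin votes, so they cannot distinguish between weak learners. To our knowledge they were the best worst-case guarantees for greedy AdaBoost, and no lower bound with the logarithmic factor was known for it. The factor can be removed by aggregating several boosting runs on subsamples~\cite{LR22,CLZ26}. It is also absent for the hard-margin SVM, by an argument based on the optimality conditions of that method~\cite{HK26}. Greedy AdaBoost is also called optimal or exhaustive AdaBoost, and its dynamics have been studied under these names~\cite{RDS04,Wan26}.

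Communication-efficient boosting is studied in \cite{BBFM12,KLMY19}. The usual route from communication to generalization is Occam's razor or sample compression, which gives a bound linear in $M$. Our bound is logarithmic in $M$. The intuition is that locating a region missed by both halves of a sample resembles set disjointness under a product distribution~\cite{BFS86}.

The proof adapts several known ideas. Lemma~\ref{lem:explore} is a weighted, alternating version of the density-restoring decompositions used in lifting theorems~\cite{GLMWZ16,GPW17}. Lemma~\ref{lem:mistake} is the standard mistake bound for multiplicative updates~\cite{Lit88}. The use of a mistake bound in place of Sauer's lemma on adaptively chosen points follows \cite{BPS09,ABDMNY21}. Shrinking a logarithm by restricting a VC argument to a small region appears in \cite{Sim15}. Our lower bound shares its coupon-collector starting point with \cite{GKLMN19,HLR23}. Its new part is a construction that makes the greedy rule find the missing points and then act on them.

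\section{Setup and Notation}

Let $\cH\subseteq\{-1,+1\}^{\cX}$, and let $P$ be a distribution on $\cX\times\{-1,+1\}$. A \emph{voting function} is a member $g$ of the convex hull $\conv(\cH)$, and its \emph{margin} on $(x,y)$ is $yg(x)$. We write $\loss_P(H)=\p(H(X)\ne Y)$ and $\loss^\gamma_P(g)=\p(Yg(X)\le\gamma)$. For a sample $S$, we write $\loss_S^\gamma(g)$ for the fraction of its examples with margin at most $\gamma$. The \emph{edge} of a hypothesis on a weighted sample is its weighted average margin, so the greedy learner maximizes the edge. A learner is an \emph{empirical $\gamma$-weak learner} for $S$ if it achieves edge at least $2\gamma$ on every weighting of $S$. The decision stumps on $\{-1,+1\}^p$ are the functions $\pm x_j$ and the two constants. We set $\Ln(t)=\max\{1,\ln t\}$ and $[k]=\{1,\ldots,k\}$.

Give the first $\lceil n/2\rceil$ examples to party~1 and the others to party~2. An algorithm has \emph{communication} $M$ if there is a deterministic protocol of at most $M$ bits whose transcript determines its output. For example, an algorithm that makes $r$ passes over the sample, and keeps its state and output in $s$ bits of memory, has communication $2rs$. We use the rectangle property of protocols: the inputs consistent with a partial transcript form a product set $A_1\times A_2$. Independent inputs thus remain independent given the transcript, and a message from one party does not change the conditional law of the other party's input.

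\section{Upper Bound on the Generalization Error of Greedy AdaBoost}

The upper bound rests on the following theorem, which is proved in Section~\ref{sec:comm}.

\begin{theorem}[Margin bound under limited communication]\label{thm:comm}
There is a universal constant $C$ with the following property. Let $2\le|\cH|<\infty$, $\gamma\in(0,1]$, $\delta\in(0,1)$ and $n\ge2$. Let an algorithm with communication $M\ge1$ map each sample $S$ to some $g\in\conv(\cH)$. Then for every $P$, with probability at least $1-\delta$ over $S\sim P^n$, either $\loss_S^\gamma(g)>0$ or
\[
\loss_P^0(g)\le C\left(\frac{\ln|\cH|\,\Ln(\gamma^2M/\ln|\cH|)}{\gamma^2n}+\frac{\ln(e/\delta)}{n}\right).
\]
\end{theorem}

We also need the margin guarantee of AdaBoost~\cite{SFBL98} in the presence of rounding. The calculation is in Appendix~\ref{app:margin}.

\begin{lemma}[Margins under rounding]\label{lem:margin}
Let $n\ge2$, $0<\gamma<1/2$, $\log_2(8/\gamma)\le b<\infty$ and $T\ge\ln(n)/\gamma^2$. If $\epsilon_t\le1/2-\gamma$ in every round, then all $\alpha_t$ are positive and $g=\sum_t\alpha_th_t/\sum_t\alpha_t$ satisfies $\loss_S^{\gamma/4}(g)=0$.
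\end{lemma}

\begin{theorem}[Upper bound for greedy AdaBoost]\label{thm:upper}
Let $2\le|\cH|<\infty$, and let $n,\gamma,b,T$ be as in Lemma~\ref{lem:margin}. Suppose that the greedy learner breaks ties by a fixed order on $\cH$, and that it is an empirical $\gamma$-weak learner for almost every $S\sim P^n$. Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\loss_P(H)=O\left(\frac{\ln|\cH|\,\ln\min\{n,\,|\cH|bT\}}{n\gamma^2}+\frac{\ln(1/\delta)}n\right).
\]
\end{theorem}

\begin{proof}
Up to normalization, the weight of an example in round $t$ is the product of $\beta_s$ over the earlier rounds in which it was classified correctly. This is a multiple of $2^{-bT}$ in $(0,1]$. In each round, each party sends the total weight of its examples and, for every $h\in\cH$, the weight of those that $h$ misclassifies. These numbers determine $h_t$ and $\beta_t$ exactly. If $\epsilon_t>1/2-\gamma$, the parties stop and output an arbitrary hypothesis. Each number takes $O(bT+\ln n)=O(bT)$ bits, so $M=O(|\cH|bT^2)$.

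By Lemma~\ref{lem:margin}, the normalized vote $g$ has $\loss_S^{\gamma/4}(g)=0$ almost surely. Since $\loss_P(H)\le\loss_P^0(g)$, Theorem~\ref{thm:comm} proves the claim when $|\cH|bT\le n$. Otherwise we use \cite[Theorem 1]{Hog26}. It states that, with probability $1-\delta$, every $g\in\conv(\cH)$ with $\loss_S^\gamma(g)=0$ has $\loss_P^0(g)=O(d\Ln(\gamma^2n/d)/(\gamma^2n)+\ln(e/\delta)/n)$, where $d$ is the VC-dimension. We apply it with margin $\gamma/4$ and note that $d\le\log_2|\cH|$.
\end{proof}

For $T=\lceil\ln(n)/\gamma^2\rceil$, the sample size thus enters the numerator only through $\ln\ln n$.

\section{Margin-Based Generalization Bound under Limited Communication}\label{sec:comm}

We first show that a protocol of $M$ bits effectively examines a region of probability $O(M/n)$. Each piece of this region, at the moment it is first examined, still looks almost like a fresh sample for one of the two parties. We then run a ghost-sample argument inside the region. For a function $\mu$ on a finite set we write $\mu(F)=\sum_{z\in F}\mu(z)$.

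\begin{lemma}[The examined region]\label{lem:explore}
Let $\cZ$ be finite, $\mu:\cZ\to(0,\infty)$ and $\kappa=1/3000$. Suppose that the parties have independent inputs, and that the input of party $j$ determines a set $X_j\subseteq\cZ$ containing each $z$ independently with probability $1-e^{-\mu(z)}$. Any protocol of at most $M$ bits can be interleaved with finitely many further messages, so that the transcript determines disjoint sets $R_1,\ldots,R_\tau$ with union $U$ and indices $j_1,\ldots,j_\tau\in\{1,2\}$ with the following properties.
\begin{enumerate}
\item[(a)] The sets $X_{j_i}\cap R_i$ are sent as messages, in order. The transcript before the $i$th of these messages determines $R_i$, $j_i$, and that this message comes next. Given that transcript, for $j=j_i$ and all disjoint $Z,F\subseteq R_i$,
\begin{equation}\label{eq:fresh}
\p(Z\subseteq X_j,\ F\cap X_j=\emptyset)\le e^{-\mu(F)/2}\prod_{z\in Z}9\mu(z).
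\end{equation}
\item[(b)] If the final transcript implies $z\notin X_1$, then $z\in U$.
\item[(c)] $\E e^{\kappa\mu(U)}\le2^{M/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider only transcripts of positive probability. We maintain sets $U_1,U_2$, initially empty, such that the transcript determines $X_j\cap U_j$. Call party $j$ \emph{fresh} if, given the current transcript, \eqref{eq:fresh} holds for all disjoint $Z,F\subseteq\cZ\setminus U_j$. Both parties start fresh.

To \emph{repair} party $j$, we repeat the following step until it is fresh. Take a pair $(Z,F)$ violating \eqref{eq:fresh} with $|Z|$ minimal.
\begin{enumerate}
\item[(R1)] If $Z=\emptyset$ and $\mu(F)\le4$, the party sends $X_j\cap F$, and $F$ is added to $U_j$.
\item[(R2)] Otherwise the party announces whether the event in \eqref{eq:fresh} occurs. If it does, $Z\cup F$ is added to $U_j$.
\end{enumerate}
Each step either enlarges $U_j$ or gives the chosen event probability zero from then on, so a repair terminates. By minimality, $9\mu(z)<1$ for every $z\in Z$, since otherwise $z$ could be dropped from $Z$.

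Before each original bit, both parties will be fresh and $U_1=U_2$. After party $j$ sends an original bit, we repair it. If $R=U_j\setminus U_{3-j}$ is now nonempty, it becomes the next set $R_i$, with $j_i=3-j$. Party $3-j$, which is still fresh, sends $X_{3-j}\cap R$. We add $R$ to $U_{3-j}$, repair party $3-j$, and continue with the roles exchanged until a repair adds nothing. This restores the invariant and proves (a). Property (b) follows from the final freshness of party~1, applied to $(\emptyset,\{z\})$.

For (c), let $A_1\times A_2$ be the current rectangle. Let $\nu_j$ be the unconditional probability that $X_j$ has the known intersection with $U_j$, where $U_j$ is treated as a fixed set. Then $\p(A_j)\le\nu_j$, so
\[
\Psi=e^{\kappa\mu(U_1\cup U_2)}\sqrt{\frac{\nu_1\nu_2}{\p(A_1)\p(A_2)}}\ \ge\ e^{\kappa\mu(U_1\cup U_2)}.
\]
Initially $\Psi=1$. Consider a message from party $j$ whose outcome $a$ has conditional probability $\pi_a$, multiplies $\nu_j$ by $\rho_a$, and adds mass $\mu_a$ to $U_1\cup U_2$. It multiplies $\Psi$ in expectation by $\sum_a\sqrt{\pi_a\rho_a}\,e^{\kappa\mu_a}$. By Cauchy--Schwarz, this factor is at most $\sqrt2$ for an original bit and at most $1$ for a message $X_{j_i}\cap R_i$. It remains to bound it by $1$ for repair steps. Let $\pi$ and $\rho$ be the conditional and unconditional probabilities of the violating event.

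In case (R1), put $s=e^{-\mu(F)/2}\ge e^{-2}$. Then $\pi>s$, $\rho=s^2$, $1-s\ge\mu(F)/5$ and $\sqrt{1+s}-1\ge1/16$. Hence
\begin{align*}
\sum_a\sqrt{\pi_a\rho_a}&\le\sqrt{\pi\rho}+\sqrt{(1-\pi)(1-\rho)}
\le1-\tfrac12\big(\sqrt{1-\rho}-\sqrt{1-\pi}\big)^2\\
&\le1-\tfrac12(1-s)\big(\sqrt{1+s}-1\big)^2\le1-\frac{\mu(F)}{2560}\le e^{-\kappa\mu(F)}.
\end{align*}
In case (R2), we have $\rho\le e^{-\mu(F)}\prod_{z\in Z}\mu(z)\le\pi e^{-\mu(F)/2}9^{-|Z|}$ and $\mu(Z)\le|Z|$. Since $|Z|\ge1$ or $\mu(F)>4$, the factor is at most
\[
\pi e^{-\mu(F)/5}2^{-|Z|}+\sqrt{1-\pi}\le\frac\pi2+1-\frac\pi2=1.
\]
Thus $\Psi$, divided by $\sqrt2$ for each original bit sent, is a supermartingale. This gives (c).
\end{proof}

The \emph{type} of an example $(x,y)$ is the vector $z=(yh(x))_{h\in\cH}$. From now on $\cZ$ is the set of types of positive probability, and $g(z)$ is the margin of $g$ on examples of type $z$. For $m\in\mathbb Z^{\cZ}$, let $g_m$ be the voting function with weights $q_m(h)\propto\exp(\frac\gamma2\sum_zm(z)z_h)$. Put $d_\gamma=8\ln|\cH|/\gamma^2$.

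\begin{lemma}[Mistake bound]\label{lem:mistake}
Fix $g\in\conv(\cH)$ and start from $m=0$. An update either increases $m(z)$ by one at some $z$ with $g(z)>\gamma$ and $g_m(z)\le\gamma/2$, or decreases $m(z)$ by one at some $z$ with $g(z)\le0$ and $g_m(z)>\gamma/2$. Every sequence of updates has length at most $d_\gamma$.
\end{lemma}

\begin{proof}
Let $q$ be a weight vector of $g$. The relative entropy $\mathrm{KL}(q\|q_m)$ is nonnegative and starts at no more than $\ln|\cH|$. By Hoeffding's lemma, an update of sign $\sigma$ at $z$ changes it by
\[
-\frac{\sigma\gamma}2g(z)+\ln\E_{h\sim q_m}e^{\sigma\gamma z_h/2}
\le-\frac{\sigma\gamma}2\big(g(z)-g_m(z)\big)+\frac{\gamma^2}8\le-\frac{\gamma^2}8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
We may assume $2e^{-n/10}\le\delta/3$, since otherwise the bound exceeds $1$ for large $C$. Extend the half-sample of party $j$ to an infinite i.i.d.\ sequence, and give the party an independent Poisson variable $N_j$ of mean $n/8$. Let $X_j$ be the set of types among its first $N_j$ examples. Then $X_j$ has the law required by Lemma~\ref{lem:explore}, with $\mu(z)=nP(z)/8$. Each party holds at least $n/3$ examples of $S$, and $\p(N_j>n/3)\le e^{n/8}2^{-n/3}\le e^{-n/10}$.

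After computing $g$, let each party announce whether $g(z)>\gamma$ for all $z\in X_j$. Let $\cG$ be the event that both say yes. Outside an event of probability $\delta/3$, $\loss_S^\gamma(g)=0$ implies $\cG$. Apply Lemma~\ref{lem:explore} to this protocol of $M+2$ bits. The set $B=\{z:g(z)\le0\}$ has $\mu(B)=n\loss_P^0(g)/8$, and on $\cG$ property (b) gives $B\subseteq U$.

The ghost sample consists of Poisson variables $\zeta(z)$ of mean $\mu(z)$, independent of each other and of both inputs. Let $m\in\mathbb Z^{\cZ}$ be supported on $R_1\cup\dots\cup R_i$. For $l\le i$, let $m^{(l)}$ agree with $m$ on $R_1\cup\dots\cup R_l$ and vanish elsewhere, and set
\[
F_l=\{z\in R_l:g_{m^{(l)}}(z)\le\gamma/2\},\qquad Z_l^\pm=\{z\in R_l:\pm m(z)>0\}.
\]
Call $m$ \emph{$i$-admissible} if for all $l\le i$ we have $Z_l^+\subseteq X_{j_l}$, $F_l\cap X_{j_l}=\emptyset$, and $\zeta\ge1$ on $Z_l^-$. Define
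\[
\lambda=\min\{1/2,\,d_\gamma/M\},\qquad
W_i=\sum_{m\ i\text{-admissible}}\lambda^{\|m\|_1}(3/2)^{\zeta(F_1\cup\dots\cup F_i)},\qquad W_0=1.
\]

We first bound $W_\tau$ from above. Condition on the transcript before the message $X_{j_i}\cap R_i$ and on the values of $\zeta$ on $R_1\cup\dots\cup R_{i-1}$. The protocol does not depend on $\zeta$. Hence \eqref{eq:fresh} still holds, and the values of $\zeta$ on $R_i$ keep their law and are independent of the message. Fix an $(i-1)$-admissible vector and an extension $m$ of it to $R_i$. This fixes $F_i$ and $Z_i^\pm$. Since $\E(3/2)^{\zeta(z)}=e^{\mu(z)/2}$ and $\E[\zeta(z)(3/2)^{\zeta(z)}]=\frac32\mu(z)e^{\mu(z)/2}$,
\[
\E\left[\mathbf I\{\zeta\ge1\text{ on }Z_i^-\}(3/2)^{\zeta(F_i)}\right]\le e^{\mu(F_i)/2}\prod_{z\in Z_i^-}\tfrac32\mu(z).
\]
The two conditions on $X_{j_i}$ are contradictory if $Z_i^+$ meets $F_i$, and otherwise \eqref{eq:fresh} bounds their probability. The factors $e^{\pm\mu(F_i)/2}$ cancel, which leaves
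\[
\E\left[\mathbf I\{m\text{ is }i\text{-admissible}\}(3/2)^{\zeta(F_i)}\right]\le\prod_{z\in R_i:\,m(z)\ne0}9\mu(z).
\]
Summing over $m$, the conditional expectation of $W_i$ is at most
\[
W_{i-1}\prod_{z\in R_i}\left(1+9\mu(z)\frac{2\lambda}{1-\lambda}\right)\le W_{i-1}e^{36\lambda\mu(R_i)}.
\]
As $\tau\le|\cZ|$, optional stopping gives $\E[W_\tau e^{-36\lambda\mu(U)}]\le1$.

We next bound $W_\tau$ from below on $\cG$. Process $R_1,\ldots,R_\tau$ in order. In $R_l$, perform the updates of Lemma~\ref{lem:mistake} for as long as possible, with increases only at points of $X_{j_l}\cap R_l$ and decreases only at points $z\in B\cap R_l$ with $\zeta(z)\ge1$. When no update remains, $F_l$ avoids $X_{j_l}$ and contains every $z\in B\cap R_l$ with $\zeta(z)\ge1$. The final vector is therefore $\tau$-admissible, and $\|m\|_1\le d_\gamma$. Since $B\subseteq U$, we get $W_\tau\ge\lambda^{d_\gamma}(3/2)^{\zeta(B)}$. Averaging over $\zeta$ yields
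\[
\E\left[\mathbf I\{\cG\}\,\lambda^{d_\gamma}e^{\mu(B)/2-36\lambda\mu(U)}\right]\le1.
\]

Apply Markov's inequality to this bound and to property (c). Outside an event of probability $2\delta/3$, on $\cG$ we have
\[
\frac{\mu(B)}2\le d_\gamma\ln\frac1\lambda+36\lambda\mu(U)+\ln\frac3\delta,
\qquad
\kappa\mu(U)\le M+2+\ln\frac3\delta.
\]
Since $\lambda M\le d_\gamma$, it follows that $\mu(B)=O(d_\gamma\Ln(M/d_\gamma)+\ln(e/\delta))$, as required.
\end{proof}

\section{Lower Bound on the Generalization Error of Greedy AdaBoost}

\begin{theorem}[Lower bound for greedy AdaBoost]\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds for $0<\gamma\le c$, $n\ge2$ and $T\ge\ln(n)/\gamma^2$.
\begin{enumerate}
\item[(i)] If $d\ge C\ln T$ and $N:=n\ge(dT)^C$, then there are a class of VC-dimension at most $d$ and a distribution $P$ for which the output of Algorithm~\ref{alg} has $\loss_P(H)\ge c\,d\ln(N)/(n\gamma^2)$.
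\item[(ii)] If $p\ge3$ and $N:=\min\{n,p\}\ge(T\ln p)^C$, then for the decision stumps on $\{-1,+1\}^p$ there is a distribution $P$ for which $\loss_P(H)\ge c\ln(p)\ln(N)/(n\gamma^2)$.
\end{enumerate}
Each bound holds with probability at least $9/10$, for every tie-breaking rule and every precision $b\ge\log_2N$, including $b=\infty$. In both cases the greedy learner is an empirical $\gamma$-weak learner for every sample from the support of $P$.
\end{theorem}

Part (ii) matches Theorem~\ref{thm:upper}, because $|\cH|bT=O(p^3)$ when $b,T\le p$.

\begin{corollary}[Decision stumps]\label{cor:stumps}
Under the conditions of Theorem~\ref{thm:lower}(ii), with $\log_2N\le b\le p$ and ties broken by a fixed order, the worst-case error of greedy AdaBoost at confidence $9/10$ is $\Theta(\ln(p)\ln(N)/(n\gamma^2))$.
\end{corollary}

Both parts of the theorem come from one construction.

\begin{proposition}\label{prop}
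There is a universal constant $C_0\ge16$ with the following property. Let $L\ge C_0$ be even, and let the integers $G,u,T,n$ satisfy $u\ge3$, $1\le G\le u$, $C_0L^2\ln u\le T\le u$ and $n\ge u^{20}$. Then there are $\cH$ and $P$ such that:
\begin{enumerate}
\item[(1)] $|\cH|\le u^2e^G$, and $\cH$ has VC-dimension at most $8G+2\log_2T$.
\item[(2)] Some voting function has margin at least $1/(2L)$ on the whole support of $P$.
\item[(3)] With probability at least $9/10$, for every $b\ge4\log_2u$, Algorithm~\ref{alg} has a unique minimizer in each round and returns $H$ with $\loss_P(H)\ge GL^2\ln(u)/(1600n)$. This remains true if the constants and the negations of the hypotheses are added to $\cH$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ be the largest even integer at most $1/(\sqrt{C_0}\,\gamma)$, and let $u=\lfloor N^{1/20}\rfloor$. Take $G=\lfloor d/16\rfloor$ in case (i) and $G=\lfloor\frac12\ln p\rfloor$ in case (ii). For small $c$ and large $C$, the conditions of Proposition~\ref{prop} hold. By (2), every weighting admits a hypothesis of edge at least $1/(2L)\ge2\gamma$. In case (i), the VC-dimension is at most $d$. In case (ii), we have $|\cH|\le p$, so we use the values of the hypotheses as features and pad with constant features. The stumps are then the hypotheses, their negations and the constants. Now apply (3).
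\end{proof}

The rest of this section proves Proposition~\ref{prop}. The constants in $O(\cdot)$ do not depend on $C_0$, which is taken sufficiently large. Note that $u\ge L^2\ge C_0^2$.

The construction has three kinds of points. \emph{Clock points} carry almost all of the weight. They force the hypothesis of round $t$ to come from a prescribed family $\cH_t$, and they keep $\alpha_t$ almost constant. The members of $\cH_t$ agree on the clock, so the remaining points decide among them. \emph{Data points} are so rare that some are not sampled. In the early rounds the greedy rule locates unsampled data points, because an error on them is free, and this raises the weights of associated \emph{memory points}. In the later rounds those weights steer the greedy rule toward hypotheses that tend to err on the located points.

\subsection{The construction}

Let $\theta=1/L$, and let $\alpha>0$ solve $\ln\cosh\alpha=\alpha\theta$. For large $L$ we have $2\theta\le\alpha\le3\theta$ and $\tanh\alpha\ge1.9\,\theta$. For $v\in\{-1,+1\}^T$ and $0\le t\le T$, put $\omega_t=\exp(-\alpha\sum_{s\le t}(v_s-\theta))$. The following lemma is proved in Appendix~\ref{app:clock}.

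\begin{lemma}[The clock]\label{lem:clock}
For large $L$ there is a random $v\in\{-1,+1\}^T$ such that, for all $t\in[T]$:
\begin{enumerate}
\item[(a)] $|\sum_{s\le t}(v_s-\theta)|\le6$ always;
\item[(b)] $\E\omega_t=1$, $\E[\omega_tv_t]=0$ and $\E[\omega_{t-1}v_t]=\tanh\alpha$;
\item[(c)] $|\E[\omega_{t-1}v_s]|\le1.1\,\theta$ for all $s\ne t$;
\item[(d)] $\sum_{s<t}|\E[\omega_tv_sv_t]|\le2/3$.
\end{enumerate}
\end{lemma}

Parts (b) and (c) will fix the order of the rounds. Part (d) will keep perturbations of the coefficients from growing.

\paragraph{Points.} Let $k$ be the largest odd integer at most $L^2/300$, and let $\ell=\lceil\ln u\rceil$ and $Q=u^9$. The data points are the triples $z=(a,j,i)\in[G]\times[k]\times[u]$, each of probability $\ln(u)/(4n)$. There are at most $u^3$ of them. We call $a$ the \emph{group}, $(a,j)$ the \emph{block} and $i$ the \emph{index} of $z$. Each data point $z$ has memory points $(z,t,+)$ and $(z,t,-)$ for $t\in[T]$, each of probability $Q/n$. It has one further memory point $(z,0)$, of probability $iQ/n$, which serves to prevent ties. The remaining probability goes to clock points $v$, distributed as in Lemma~\ref{lem:clock}.

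An instance is a pair consisting of a point and an independent uniform sign $y$, and its label is $y$. We specify a hypothesis by its margin $f$ at each point, so that it predicts $yf(z)$ on the instance $(z,y)$.

\paragraph{Hypotheses.} We take $\cH=\bigcup_{t\le T}\cH_t$, where every member of $\cH_t$ has margin $v_t$ on the clock point $v$. Let $\sigma_t=+1$ if $t$ is odd or divisible by $2L$, and $\sigma_t=-1$ otherwise. The partial sums $\sum_{s\le t}\sigma_s$ are nonnegative and within $2$ of $\theta t$. Members of $\cH_t$ have margin $\sigma_t$ on all data and memory points, with the exceptions listed below. Unless a choice is listed, $\cH_t$ has one member. Put $t_1=20L\ell$, $t_2=t_1+2k\ell$ and $t_3=t_2+4t_1$, and note that $t_3\le L^2\ell$.
\begin{itemize}
\item For $t\le t_1$, the margin is $+1$ on all memory points.
\item The $k\ell$ odd rounds in $(t_1,t_2]$ are \emph{search rounds}. Assign every block to one of them, with at most $\lceil G/\ell\rceil$ blocks per round. A member of $\cH_t$ chooses one point $z$ from each assigned block. It has margin $-1$ on $z$, on $(z,0)$, and on $(z,s,+)$ for all $s$.
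\item For $t_2<t\le t_3$, and for $t>t_3$ divisible by $L/2$, the margin is $+1$ on all data points.
\item The other rounds $t>t_3$ are \emph{reading rounds}. A member of $\cH_t$ chooses $\xi\in\{-1,+1\}^G$. For each data point $z$ of group $a$, it has margin $\xi_a\psi_t(z)$ on $z$ and on $(z,t,-)$, and the opposite margin on $(z,t,+)$.
\end{itemize}
Here the $\psi_t(z)$ are independent uniform signs. We prove (1) and (2) for every $\psi$, and we prove (3) with probability $9/10$ over $(S,\psi)$. Some fixed $\psi$ then satisfies the proposition.

\paragraph{Proof of (1).} A search round has at most $u^{\lceil G/\ell\rceil}\le ue^G$ hypotheses, and a reading round has $2^G$. Since $T\le u$, this bounds $|\cH|$. If $G>\ell$, a search round has at most $e^{2G}$ hypotheses. If $G\le\ell$, its hypotheses are obtained from one function by flipping disjoint sets, so they realize at most $m+1$ patterns on $m$ instances. A shattered set of size $m$ thus satisfies $2^m\le T(m+1)e^{2G}$. Using $m+1\le2^{m/2+1}$, we obtain $m\le8G+2\log_2T$.

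\paragraph{Proof of (2).} Average uniformly over the $m=T-t_3\ge L^2$ rounds $t>t_3$, and uniformly within each $\cH_t$. The resulting margin is at least $\theta-12/m$ on clock points, at least $2\theta-1/m$ on data points, and at least $\theta-5/m$ on memory points. Each of these is at least $\theta/2$.

\subsection{The run of greedy AdaBoost}

It remains to prove (3). Let $I$ contain the unsampled point of smallest index from each block, and let $I_a$ be the part of $I$ in group $a$. We define the \emph{intended} hypothesis of round $t$ as follows. In a search round it chooses the points of $I$. In a reading round it chooses $\xi_a=-\sign\sum_{z\in I_a}\psi_t(z)$. In any other round it is the only member of $\cH_t$.

\paragraph{Good events.} We claim that the following events hold together with probability $1-O(\ln(u)/u)\ge9/10$.
\begin{enumerate}
\item[(E1)] Every block has an unsampled point, and $S$ contains at most $u^4$ data examples.
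\item[(E2)] The multiplicity of every memory point in $S$ is within $u^6$ of its expectation.
\item[(E3)] For all $s,t$, the averages of $\omega_t$, $y\omega_t$, $\omega_tv_s$ and $\omega_tv_sv_t$ over the clock examples are within $u^{-4}$ of their expectations.
\item[(E4)] For every data point $z\notin I$ and every $m$, the intended margins of $z$ in the first $m$ reading rounds sum to at least $-\theta m-2L\ell$.
\item[(E5)] For every $z\in I$, the intended margins of $z$ in all reading rounds sum to at most $-4\theta T$.
\end{enumerate}
A data point is unsampled with probability at least $u^{-1/2}$. Multinomial counts are negatively associated~\cite{DR98}, so a block is fully sampled with probability at most $(1-u^{-1/2})^u\le e^{-\sqrt u}$. Together with Markov's inequality for the number of data examples, this gives (E1). Bernstein's inequality gives (E2), as the expectations are at most $u^{10}$. On these two events, all but at most $u^{14}$ examples are clock examples. Given their number, the clock examples are i.i.d., and the functions in (E3) are $O(1)$ by Lemma~\ref{lem:clock}(a). Hoeffding's inequality then gives (E3).

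Now condition on $S$, which determines $I$. For $z\notin I$, the intended margins in the reading rounds are independent uniform signs. If $\Sigma_m$ is the sum of the first $m$ of them, then $\exp(-2\theta\Sigma_m-2\theta^2m)$ is a supermartingale. By the maximal inequality, (E4) fails for $z$ with probability at most $e^{-4\ell}\le u^{-4}$. For $z\in I_a$ the intended margins are again independent. By symmetry and Khintchine's inequality, their mean is
\[
-\frac1k\,\E\Big|\sum_{z'\in I_a}\psi_t(z')\Big|\le-\frac1{\sqrt{3k}}\le-10\theta.
\]
There are at least $T/2$ reading rounds, so by Hoeffding's inequality (E5) fails for $z$ with probability at most $e^{-\theta^2T}\le u^{-4}$. A union bound proves the claim. We assume (E1)--(E5) from now on.

\paragraph{Intended votes.} Let $V_t(z)$ be the sum of the intended margins at a point $z$ over the first $t$ rounds. A memory point has margin $+1$ up to round $t_1$ and margin $\sigma_t$ afterwards, apart from at most one search round and one reading round. If neither exception has affected it yet, then $V_t\le\theta t+t_1+2$. A sampled data point has $V_t\ge\theta t-2$ for $t\le t_3$. For $t\ge t_3$, (E4) gives
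\begin{equation}\label{eq:lead}
V_t\ge(\theta t_2-2+4t_1)+\big(2\theta(t-t_3)-1\big)-\big(\theta(t-t_3)+2L\ell\big)\ge\theta t+3t_1.
\end{equation}
In particular, every memory point and every sampled data point satisfies
\begin{equation}\label{eq:light}
V_t\ge\theta t-6\qquad\text{for all }t.
\end{equation}

\paragraph{Induction.} We show that in every round $t$ the intended hypothesis is the unique maximizer of the edge, and that $\Delta_t:=\alpha_t-\alpha$ satisfies $|\Delta_t|\le u^{-3}$. Assume this for all rounds $s<t$. Then $D_t$ is proportional to the weights
\[
w(x,y)=\exp\Big(\alpha\theta(t-1)-\sum_{s<t}\alpha_syh_s(x)\Big),
\]
and the sum in the exponent is within $Tu^{-3}\le u^{-2}$ of $\alpha V_{t-1}$. By \eqref{eq:light}, the data and memory examples have total weight $O(u^{14})=O(u^{-4}n)$. A clock example has weight
\begin{equation}\label{eq:linear}
w=\omega_{t-1}\Big(1-\sum_{s<t}\Delta_sv_s\Big)+O(u^{-4}).
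\end{equation}

\emph{The clock selects $\cH_t$.} By (E3), every member of $\cH_s$ has edge $\E[\omega_{t-1}v_s]+O(u^{-2})$, and the two constants have edge $O(u^{-2})$. Since $\theta\ge u^{-1/2}$, Lemma~\ref{lem:clock}(b,c) shows that the members of $\cH_t$ beat all other hypotheses, including negations and constants. They agree on the clock, so they are compared on data and memory examples only.

\emph{Search rounds.} Here $\sigma_t=+1$, so in each assigned block the greedy rule picks the point $z$ for which the examples at $z$, $(z,0)$ and the points $(z,s,+)$ have the least total weight. So far all data examples of the block have a common weight $w_1$, and all its memory examples have a common weight $w_2$. Their margins differed only in the first $t_1$ rounds, so $w_2/w_1\le e^{-\alpha t_1/2}\le u^{-20}$. All memory examples of the block together therefore weigh less than one data example, and the chosen point is unsampled. By (E2), an unsampled point of index $i$ costs $w_2((i+T)Q+O(u^7))$. These costs are strictly increasing in $i$, so the unique choice is the point of $I$.

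\emph{Reading rounds.} Let $\bar w(\cdot)$ denote the total weight of the examples at a point. Up to an additive constant and a positive factor, the edge of the choice $\xi$ is $\sum_a\xi_a\Lambda_a$, where
\[
\Lambda_a=\sum_{z\text{ in group }a}\psi_t(z)\big(\bar w(z)+\bar w(z,t,-)-\bar w(z,t,+)\big).
\]
The examples at the points $(z,t,\pm)$ have a common weight $w_0$, with one exception. For $z\in I$, those at $(z,t,+)$ have weight $w_0e^{2\alpha_s}=w_0(e^{2\alpha}+O(u^{-3}))$, where $s$ is the round in which $z$ was chosen. By \eqref{eq:lead} and the upper bound on $V_{t-1}$ for unaffected memory points, each data example has weight at most $w_0e^{-\alpha t_1}\le w_0u^{-40}$. A group has at most $u^2$ points, so (E1) and (E2) give
\[
\frac{\Lambda_a}{Qw_0}=-(e^{2\alpha}-1)\sum_{z\in I_a}\psi_t(z)+O(1/u).
\]
The sum is nonzero because $k$ is odd, and $e^{2\alpha}-1\ge4/\sqrt u$. The unique best choice $\xi_a=\sign\Lambda_a$ is thus the intended one.

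\emph{The coefficient.} Multiply each weight by $e^{\alpha\theta-\alpha yh_t(x)}$, and let $r$ be the edge of $h_t$ under the new weights. The unrounded coefficient is half the logarithm of the ratio of correct to incorrect weight, so it equals $\alpha+\operatorname{artanh}r$. The multiplication replaces $\omega_{t-1}$ by $\omega_t$ in \eqref{eq:linear}. By (E3) and Lemma~\ref{lem:clock}(b),
\[
r=\frac{-\sum_{s<t}\Delta_s\E[\omega_tv_sv_t]+O(u^{-4})}{1+O(u^{-2})}.
\]
Lemma~\ref{lem:clock}(d) gives $|r|\le\frac23u^{-3}+O(u^{-4})$. The unrounded $\beta_t$ is therefore at least $1/2$, and rounding changes $\alpha_t$ by at most $2^{-b}\le u^{-4}$. Hence $|\Delta_t|\le u^{-3}$, which completes the induction.

\paragraph{The error.} Let $z\in I$. We have $V_{t_3}(z)\le\theta t_2+2+4t_1\le5t_1$. At most $2\theta T$ later rounds are not reading rounds. By (E5),
\[
V_T(z)\le100L\ell-2\theta T\le-L.
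\]
The margin of $\sum_t\alpha_th_t$ at $z$ is thus at most $-\alpha L+u^{-2}<0$. All $Gk\ge GL^2/400$ points of $I$ are misclassified, and each has probability $\ln(u)/(4n)$. This proves Proposition~\ref{prop}.\qed

\appendix
\section{Calculations for the Margin Guarantee under Rounding}\label{app:margin}

We prove Lemma~\ref{lem:margin}. The quantity $\tanh\alpha_t=(1-\beta_t)/(1+\beta_t)$ is a decreasing $2$-Lipschitz function of $\beta_t$, and it equals $1-2\epsilon_t$ before rounding. Hence
\[
1-2\epsilon_t\ge\tanh\alpha_t\ge2\gamma-2^{1-b}\ge7\gamma/4.
\]
In particular $\alpha_t\ge7\gamma/4$, and $Z_t=\cosh\alpha_t-(1-2\epsilon_t)\sinh\alpha_t\le1/\cosh\alpha_t$. Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh\alpha_t\ge\frac12\alpha_t\tanh\alpha_t\ge\frac78\gamma\alpha_t$. Therefore
\[
\loss_S^{\gamma/4}(g)\le\frac1n\sum_i\exp\Big(\sum_t\alpha_t\big(\tfrac\gamma4-y_ih_t(x_i)\big)\Big)
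=\prod_te^{\gamma\alpha_t/4}Z_t\le\prod_te^{-5\gamma\alpha_t/8}\le e^{-35\gamma^2T/32}<\frac1n.
\]
So no example has margin at most $\gamma/4$.\qed

\section{Calculations for the Clock}\label{app:clock}

We prove Lemma~\ref{lem:clock}. We first build a stationary sequence $(v_t)_{t\in\mathbb Z}$, and write $\E_0$ for expectation under its law. Cut $\mathbb Z$ into windows of $2L$ consecutive integers, with a uniformly random offset, and cut each window into $L$ consecutive pairs. In each window, independently, declare one uniformly chosen pair \emph{forced} and give it the values $(+1,+1)$. Every other pair independently receives $(+1,-1)$ or $(-1,+1)$ with equal probability. The \emph{skeleton} consists of the offset and the forced pairs.

Let $Y_t$ be the sum of $v_s-\theta$ over those $s\le t$ that lie in the window of $t$. Then $|Y_t|\le3$. The sum over a full window is zero, so $Y_t-Y_{t-1}=v_t-\theta$ for all $t$, which gives (a). Put $\phi_t=e^{-\alpha Y_t}/\E_0e^{-\alpha Y_0}=1+O(\theta)$. The clock is $(v_1,\ldots,v_T)$ under the law with density $\phi_0$ relative to the stationary one. Since $\phi_0\omega_t=\phi_t$, we have $\E[\omega_tf]=\E_0[\phi_tf]$ for every function $f$ of the clock.

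For (b), stationarity gives $\E\omega_t=1$. The choice of $\alpha$ gives $\omega_{t-1}=\omega_t(1+v_t\tanh\alpha)$. Taking expectations yields $\E[\omega_tv_t]=0$. Multiplying by $v_t$ and then taking expectations yields $\E[\omega_{t-1}v_t]=\tanh\alpha$.

For (c), the case $s=t-1$ follows from (b). Given the skeleton, $Y_{t-1}$ is constant unless $\{t-1,t\}$ is an unforced pair, and then it depends only on the values of that pair. So if $s\notin\{t-1,t\}$ is unforced, $v_s$ is conditionally uniform and independent of $\phi_{t-1}$. Hence $\E_0[\phi_{t-1}v_s]=\E_0[\phi_{t-1}\mathbf I\{s\text{ is forced}\}]=\theta(1+O(\theta))$.

For (d), first let $s\le t-2L$. Then $s$ and $t$ lie in different windows. Given the offset, $v_s$ has mean $\theta$ and is independent of $(v_t,Y_t)$, so $\E_0[\phi_tv_sv_t]=\theta\,\E_0[\phi_tv_t]=0$. Now let $t-2L<s<t$, and condition on a skeleton in which $s$ and $t$ lie in different pairs. There are three cases.
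\begin{itemize}
\item If $s$ is unforced, then $v_s$ is uniform and independent of $(v_t,Y_t)$, so the contribution is zero.
\item If $s$ is forced and $t$ is not, then $v_t$ is uniform, so the conditional expectation is $O(\theta)$. This case has probability at most $\theta$.
\item If both are forced, the conditional expectation is $O(1)$. This case has probability at most $\theta^2$.
\end{itemize}
These skeletons contribute $O(\theta^2)$ for each of fewer than $2L$ values of $s$. Finally, $s$ and $t$ form a pair only when $s=t-1$, and then with probability $1/2$. This contributes at most $\frac12+O(\theta)$ in absolute value. The sum in (d) is therefore at most $\frac12+O(\theta)\le\frac23$.\qed

\end{document}
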